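\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\ou{\bar u}
\def\oa{\bar a}
\def\oz{\bar z}
\def\tm{\widetilde\mu}
\def\B{{\cal B}}
\def\K{{\cal K}}
\def\T{{\cal T}}
\def\h{\hfill\Box}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf DENSE SPURIOUS LOCAL MINIMIZERS IN DISCRETE APPROXIMATIONS\\ OF A PERTURBED SWEEPING PROCESS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small\noindent{\sc Abstract.} Cao and Mordukhovich approximate an optimal control problem for the sweeping process over a translated polyhedral cone by explicit Euler problems, and their convergence theorem concerns global minimizers of these problems. We show that local minimizers can behave as badly as possible. Let the cone be simplicial with pairwise obtuse edges, and let the state start at the vertex and be pressed into it by the perturbation. Let the control act only in the moving set or only in the perturbation. Under a nondegeneracy condition on the perturbation and regularity assumptions on the cost, \emph{every} feasible arc that satisfies the localization constraints of the scheme strictly is a strong $W^{1,2}$-limit of discrete local minimizers. This occurs even for a strictly convex linear-quadratic problem in the plane. We also prove an exact criterion in every dimension. For convex problems over a fixed simplicial cone, started at the vertex and with affine perturbations interior to the cone and to its dual, nonoptimal strong limits of local minimizers can occur if and only if the cone has an obtuse dihedral angle.\\[0.5ex]
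{\em Key words and phrases.} Controlled sweeping process, Play-and-stop operator, Discrete approximations, Spurious local minimizers, Complementary cones.\\
{\em 2020 Mathematics Subject Classification.} Primary: 49M25, 47J40; Secondary: 90C33, 90C26.
\normalsize

\section{Introduction and Problem Formulation}

Moreau's sweeping process \cite{mor} describes a point that is kept inside a moving convex set by a normal reaction. Cao and Mordukhovich \cite{cm} study the following optimal control problem $(P)$ for its perturbed play-and-stop version:
\begin{equation}\label{cost}
\mbox{minimize }\;J[z]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,z(t),\dot z(t)\big)\,dt
\end{equation}
over $z=(x,u,a)\in W^{1,2}([0,T];\R^n\times\R^n\times\R^d)$ subject to
\begin{equation}\label{dyn}
-\dot x(t)\in N\big(x(t)-u(t);C\big)+f\big(x(t),a(t)\big)\;\mbox{ a.e.},\qquad x(0)=x_0,\qquad\|u(t)\|=r.
\end{equation}
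Here $C:=\{x\in\R^n\,|\,\la x_i^*,x\ra\le0,\ i=1,\ldots,m\}$, and $N(\cdot;C)$ is the normal cone of convex analysis.

Fix an intermediate local minimizer $\oz=(\ox,\ou,\oa)$. Thus for some $\epsilon>0$ we have $J[\oz]\le J[z]$ for all feasible $z$ with $\max_t\|z(t)-\oz(t)\|<\epsilon$ and $\int_0^T\|\dot z-\dot{\oz}\|^2dt<\epsilon$. Put $h:=T/k$ and $t_j:=jh$. We identify a sequence $(z_0,\ldots,z_k)$ with its piecewise linear extension and write $\dot z_j:=(z_{j+1}-z_j)/h$. The \emph{discrete problem} $(P_k)$ is to minimize
\begin{equation}\label{dcost}
\begin{aligned}
J_k[z]:={}&\varphi(x_k)+h\sum_{j=0}^{k-1}\ell(t_j,z_j,\dot z_j)+\int_0^T\|\dot z-\dot{\oz}\|^2dt\\
&+\|\dot x_0-\dot{\ox}(0)\|^2+\big(\|\dot u_0\|-\tm\big)_+^2+\big(\var\dot u-\tm\big)_+^2
\end{aligned}
\end{equation}
subject to $z_0=\oz(0)$, $\|u_j\|=r$, $x_k-u_k\in C$, the explicit Euler inclusions
\begin{equation}\label{ddyn}
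-\dot x_j\in N(x_j-u_j;C)+f(x_j,a_j),\qquad j=0,\ldots,k-1,
\end{equation}
and the \emph{localization constraints}
\begin{gather}
\|z_j-\oz(t_j)\|\le\epsilon/2\;\mbox{ for }\;j<k,\qquad\int_0^T\|\dot z-\dot{\oz}\|^2dt\le\epsilon/2,\label{loc1}\\
\|\dot u_0\|\le\tm+1,\qquad\var\dot u\le\tm+1.\label{loc2}
\end{gather}
This is problem $(P_k^\tau)$ of \cite[Section~5]{cm} with $\tau=0$. The constant $\tm>0$ is computed there from the data, and we allow any value of it.

Theorem~5.2 of \cite{cm} states that \emph{global} minimizers of $(P_k)$ converge to $\oz$ in the norm of $W^{1,2}$. On this basis $(P_k)$ is proposed as a practical substitute for $(P)$, and necessary optimality conditions for $(P_k)$ are interpreted as suboptimality conditions for $(P)$. However, $(P_k)$ is nonconvex, and local optimality conditions do not distinguish its global minimizers from its local ones. One would therefore like to extend the convergence theorem to \emph{local} minimizers, at least in the weak form that their strong limits satisfy some optimality condition for $(P)$.

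We show that no such extension holds in general. We work in a regime where the continuous-time dynamics is as simple as possible. The cone is simplicial, and the state starts at its vertex and is pressed into it by $f$, so that $x(t)\equiv u(t)$. The two kinds of control are treated separately:
\begin{itemize}
\item[(U)] the control acts only in the moving set, i.e., $a$ is absent;
\item[(A)] the control acts only in the perturbation, i.e., $u\equiv x_0$ is imposed in $(P)$ and in $(P_k)$.
\end{itemize}
Call a feasible solution to $(P)$ \emph{admissible} if it starts at $\oz(0)$ and satisfies the continuous-time versions of \eqref{loc1} and \eqref{loc2} with strict inequalities. Under the assumptions of Section~2 we prove the following.
\begin{itemize}
\item In case (U), let the edges of $C$ be pairwise obtuse. Then every admissible arc along which $f$ is transversal to the sphere $\|u\|=r$ lies within $O(k^{-1/6})$, in the norm of $W^{1,2}$, of a local minimizer of $(P_k)$ (Theorem~\ref{ThU}).
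\item In case (A), let the edges be pairwise obtuse, let $\ell$ be convex in the velocities, and let the direction of $f(x_0,a)$ determine $a$. Then every admissible arc is a strong limit of local minimizers (Theorem~\ref{ThA}).
\item In case (A), consider convex costs and affine perturbations with values interior to $C$ and to its dual cone. Nonoptimal strong limits of local minimizers occur for some such problem if and only if $C$ has an obtuse dihedral angle (Theorem~\ref{ThC}).
\end{itemize}
In Example~\ref{Ex1} the strong limits fill a ball of $W^{1,2}$-controls, and they reduce to the optimal control when the cone is replaced by its dual.

Three lines of earlier work are related. The \emph{first} is the method of discrete approximations, which goes back to \cite{m95} and was adapted to controlled polyhedra in \cite{chhm}. It has since been extended to discontinuous controls, nonconvex sets and free time; see, e.g., \cite{ccmn,cmnp}. These papers pass to the limit along global discrete minimizers.

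The \emph{second} line is the closest to ours. Stewart and Anitescu \cite{sa} showed that time-stepping discretizations of discontinuous systems produce wrong sensitivities. Nurkanovi\'c, Albrecht and Diehl \cite{nad} studied this effect and the resulting spurious solutions for complementarity formulations, and \cite{pnd} develops a remedy for sweeping processes. The cause there is a switch that the mesh does not resolve. Our admissible arcs have no switches: all the constraints stay active with positive multipliers. Local minima caused by nonunique complementarity variables in a fixed discrete-time problem appear in \cite{hgl}. To our knowledge, neither the density of limits of local minimizers nor a geometric criterion for their optimality has been established before.

The \emph{third} line concerns angles. Brokate and Christof \cite{bc} proved that the polyhedral play and stop operators are pointwise directionally differentiable exactly for nonobtuse polyhedra. The same class appears in Theorem~\ref{ThC} for a different reason, since the control-to-state map is affine on our admissible arcs.

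The proofs read \eqref{ddyn} backward in time. A backward step has several branches, and adjacent branches fold onto each other. A short excursion from the vertex that passes through a fold imposes an inequality on the control, and this inequality has no counterpart in $(P)$. The excursion costs almost nothing, and no small perturbation removes it. Many such excursions confine the control to a small neighborhood of a prescribed function.

Section~2 lists the assumptions and describes the backward step. Section~3 constructs the excursions, and Section~4 proves the two density theorems. The angle criterion is established in Section~5, and Sections~6 and~7 contain examples and remarks. Throughout, $c$ denotes positive constants that do not depend on $k$ or on the discrete trajectory, and $B(b,\kappa)$ is a closed ball.

\section{Standing Assumptions and Preliminaries}

Let $C^*:=-N(0;C)$ be the dual cone, and let $\T:=\bigcup_{t\in[0,T]}B(\oz(t),\epsilon/2)$. We always assume the following.

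\medskip\noindent
{\bf (H1)} We have $m=n\ge2$, the vectors $x_i^*$ are linearly independent, and $\ou(0)=x_0$. The arc $\ox$ is Lipschitz continuous and has a right derivative at $0$.

\medskip\noindent
{\bf (H2)} The mapping $f$ is locally Lipschitzian, and the compact set
$$
\B:=\big\{f(x,a)+v\;\big|\;(x,u,a)\in\T,\ \|v\|\le\bar v\big\}
$$
lies in $\inte C^*$. Here $\bar v:=2(\tm+1)$ in case (U), and $\bar v:=0$ in case (A).

\medskip\noindent
{\bf (H3)} The function $\varphi$ is locally Lipschitzian. The function $\ell$ is continuous, and it is Lipschitzian in $(x,\dot x)$ uniformly in the other variables when $z$ ranges over a bounded set.

\medskip\noindent
{\bf (H4)} In case (A) only: $\ell$ is nonnegative, convex in $\dot z$, and satisfies $\ell\le c(1+\|\dot z\|^2)$ for $z\in\T$.

\medskip
Only the values of $f$ on $\T$ enter $(P_k)$. In Sections~3 and~4 we may therefore suppose that $f$ is bounded and globally Lipschitzian.

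Fix $R,\kappa>0$ such that $\|b\|\le R$ and $B(b,\kappa)\subset C^*$ for all $b\in\B$. Then
\begin{equation}\label{kappa}
\la b,y\ra\ge\kappa\|y\|\;\mbox{ for all }\;b\in\B,\ y\in C.
\end{equation}
Along an admissible arc, $y:=x-u$ satisfies $\frac12\frac{d}{dt}\|y\|^2=-\la f+\dot u,y\ra\le0$ and $y(0)=0$. Hence $x\equiv u$. In particular, $\ox\equiv x_0$ in case (A).

We use two standard facts.
\begin{itemize}
\item[(F1)] A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The inverse is entrywise positive if these entries are negative \cite[Chapter~6]{bp}.
\item[(F2)] In case (A), let feasible solutions $z^k$ to $(P_k)$ converge weakly in $W^{1,2}$ to $z$, and let $J_k^0$ be the sum of the first two terms in \eqref{dcost}. Then $\liminf J_k^0[z^k]\ge J[z]$ by the lower semicontinuity theorem for nonnegative integrands convex in the velocity \cite{io}. If the convergence is strong, then $J_k^0[z^k]\to J[z]$ by Vitali's theorem.
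\end{itemize}

Put $\nu_i:=-x_i^*/\|x_i^*\|$, and let $e_1,\ldots,e_n$ be the basis dual to $\nu_1,\ldots,\nu_n$. Set
$$
s_i(w):=\la\nu_i,w\ra,\qquad\beta_i(w):=\la e_i,w\ra,\qquad\mbox{so that }\;w=\sum_is_i(w)e_i=\sum_i\beta_i(w)\nu_i.
$$
Then $C=\cone\{e_i\}$ and $C^*=\cone\{\nu_i\}$. The dihedral angle of $C$ between facets $i\ne l$ is obtuse when $\la\nu_i,\nu_l\ra>0$.

For $I\subset[n]:=\{1,\ldots,n\}$, let $\Pi_I$ be the orthogonal projection onto $\{w\,|\,s_i(w)=0,\ i\in I\}$, and let
$$
K_I:=\cone\big(\{\nu_i\,|\,i\in I\}\cup\{e_l\,|\,l\notin I\}\big).
$$
The generators of $K_I$ form a basis. By the \emph{coordinates of $K_I$} we mean the coordinate functionals of this basis, namely $\beta_i(w-\Pi_Iw)$ for $i\in I$ and $s_l(\Pi_Iw)$ for $l\notin I$. Note that $K_\emptyset=C$ and $K_{[n]}=C^*$.

For a discrete trajectory define
$$
y_j:=x_j-u_j,\qquad b_j:=f(x_j,a_j)+\dot u_j,\qquad w_j:=y_{j+1}+hb_j,\qquad\zeta_j:=w_j-y_j.
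$$
The localization constraints imply $b_j\in\B$ for $j<k$, and \eqref{ddyn} is equivalent to
\begin{equation}\label{comp}
s_i(y_j)\ge0,\qquad\beta_i(\zeta_j)\ge0,\qquad s_i(y_j)\beta_i(\zeta_j)=0\qquad(i\in[n],\ j<k).
\end{equation}
Since $\dot y_j=\zeta_j/h-b_j$ and $y_0=0$, every feasible solution to $(P_k)$ satisfies
\begin{equation}\label{diss}
\la\dot y_j,y_j\ra\le-\kappa\|y_j\|\;\mbox{ for }\;j<k,\quad\mbox{ and hence }\quad\max_j\|y_j\|^2\le h\int_0^T\|\dot y\|^2dt.
\end{equation}

Put $\sigma_{ji}:=s_i(y_j)-\beta_i(\zeta_j)$. A node $j<k$ has \emph{type} $I$ if \eqref{comp} holds at $j$ with $\sigma_{ji}\le0$ for $i\in I$ and $\sigma_{ji}\ge0$ for $i\notin I$. Equivalently,
\begin{equation}\label{back}
y_j=\Pi_Iw_j\quad\mbox{and}\quad w_j\in K_I.
\end{equation}
The coordinates of $K_I$ at $w_j$ are then the numbers $|\sigma_{ji}|$, and the node is \emph{strict} if none of them vanishes. Nodes of type $[n]$ are \emph{vertex nodes}, where $y_j=0$. Nodes of type $\emptyset$ are \emph{free}, where $\zeta_j=0$.

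A \emph{gate} is a node that is allowed to have either of two types $I$ and $I\cup\{i\}$, where $i\notin I$. It is \emph{strict} if $\sigma_{jl}\ne0$ for all $l\ne i$. A \emph{pattern} assigns a type or a gate to each node $j<k$. Its \emph{cell} is the set of feasible solutions to $(P_k)$ that obey it.

The cones $K_I$ are the complementary cones of a linear complementarity problem. Part (b) below is the folding of adjacent complementary cones that is familiar in that theory; see \cite[Chapter~6]{cps}.

\begin{proposition}{\bf(cells and gates).}\label{cells}
{\rm(a)} Every cell is compact. It is a neighborhood, relative to the feasible set of $(P_k)$, of each of its points at which all nodes are strict.

{\rm(b)} For $i\notin I$, the cones $K_I$ and $K_{I\cup\{i\}}$ lie on the same side of their common facet. Hence both of their $i$th coordinates are nonnegative at $w_j$ whenever $j$ is a gate between these types.
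\end{proposition}
{\bf Proof.} The feasible set is closed by \eqref{comp} and bounded by \eqref{loc1}. A cell is cut out of it by nonstrict sign conditions on the continuous functions $\sigma_{jl}$, with one condition omitted at each gate. This gives (a).

The functional $w\mapsto s_i(\Pi_Iw)$ vanishes on the $n-1$ common generators of the two cones. It equals $1$ at $e_i$ and $\|\Pi_I\nu_i\|^2>0$ at $\nu_i$. This gives (b). $\h$

\section{Patterns that Confine the Controls}

In this section and the next we assume that the edges of $C$ are pairwise obtuse:
\begin{equation}\label{wide}
\la e_i,e_l\ra<0\;\mbox{ for all }\;i\ne l.
\end{equation}
This condition defines a nonempty open set of cones in every dimension. For $n=2$ it says that $C$ is an obtuse sector.

The Gram matrices of $\{e_i\}$ and $\{\nu_i\}$ are mutually inverse. Moreover, the vector $(s_l(\Pi_Ib))_{l\notin I}$ is obtained from $(\beta_l(b))_{l\notin I}$ by applying the inverse of the Gram matrix of $\{e_l\}_{l\notin I}$. Thus (F1) yields
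\begin{equation}\label{pos}
\la\nu_i,\nu_l\ra>0,\qquad s_i(b)>0,\qquad s_l(\Pi_{\{i\}}b)>0\qquad(b\in\B,\ l\ne i).
\end{equation}
Put $g_i:=s_i-\beta_i=\sum_{l\ne i}\la\nu_i,\nu_l\ra\beta_l$.

Given positive integers $M,p,q$, an \emph{$i$-latch} is the following string of consecutive nodes:
\begin{enumerate}
\item a vertex node, called the \emph{take-off node}, and then $M$ free nodes;
\item a gate between the types $[n]\setminus\{i\}$ and $[n]$, and then $p-1$ free nodes;
\item $q$ nodes of type $\{i\}$, and then a vertex node.
\end{enumerate}
Denote by $\Phi$ the set of the $p$ nodes in item 2, and by $\Sigma$ the set of the $q$ nodes of type $\{i\}$. After the gate the state crosses the interior of the cone, lands on facet $i$, and slides back to the vertex.

\begin{proposition}{\bf(the inequality imposed by a latch).}\label{latch}
Let $\kappa M\ge R(p+q)$. Suppose that $b_j\in\B$ and $y_j=\Pi_{I_j}w_j$ along an $i$-latch, where $I_j$ is the assigned type, or either of the two types at the gate. Then $w_j\in K_{I_j}$ holds at all nodes of the latch before the last one if and only if
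\begin{equation}\label{ineq}
\sum_{j\in\Sigma}g_i(b_j)\le\sum_{j\in\Phi}\beta_i(b_j).
\end{equation}
In that case all these nodes are strict.
\end{proposition}
{\bf Proof.} We go backward from the last node, where $y=0$. For $j\in\Sigma$ we get
$$
y_j=h\sum_{j'\in\Sigma,\ j'\ge j}\Pi_{\{i\}}b_{j'},\qquad\zeta_j=hs_i(b_j)\nu_i,
$$
so $w_j\in\inte K_{\{i\}}$ by \eqref{pos}. At a free node with $y_{j+1}\in C$ we have $w_j\in\inte C$, again by \eqref{pos}. At the gate $j_*$ we obtain
$$
w_{j_*}=h\sum_{j\in\Phi\cup\Sigma}b_j-h\sum_{j\in\Sigma}s_i(b_j)\nu_i.
$$
Thus $\beta_l(w_{j_*})>0$ for $l\ne i$, while $\beta_i(w_{j_*})\ge0$ is exactly \eqref{ineq}.

For both types of the gate, the $i$th coordinate is a positive multiple of $\beta_i$. Hence \eqref{ineq} is necessary. If it holds, then $y_{j_*}=\theta e_i$ with $\theta\ge0$. The other coordinates are $\beta_l(w_{j_*})-\theta\la e_i,e_l\ra$, and they are positive by \eqref{wide}. So the gate and the $M$ free nodes before it are strict.

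Finally, projections are nonexpansive, so $\|y_{j_*}\|\le hR(p+q)\le h\kappa M$. At the take-off node, $w_j$ is the sum of $y_{j_*}$ and $M+1$ vectors from $h\B$. It therefore lies in $\inte C^*$. $\h$

\medskip
We now attach a pattern to a given admissible arc $z^*=(x^*,u^*,a^*)$. Write $z_j^*:=z^*(t_j)$ and
$$
b_j^*:=f(u_j^*,a_j^*)+(u^*_{j+1}-u_j^*)/h\in\B.
$$
Let $q:=\lceil k^{1/6}\rceil$, so that $h\le cq^{-6}$. Split $\{0,\ldots,k-1\}$ into $q^2$ consecutive \emph{blocks} whose sizes differ by at most one. In each block we place one $i$-latch for every $i\in[n]$.

Once the position of $\Sigma$ is fixed, we take the least $p$ for which
\begin{equation}\label{choice}
\sum_{j\in\Phi}\beta_i(b_j^*)\ge1+\sum_{j\in\Sigma}g_i(b_j^*).
\end{equation}
The functions $\beta_i$ and $g_i$ are positive on the compact set $\B$. Hence $1\le p\le c_0q$ for some constant $c_0$, and the two sides of \eqref{choice} differ by at most $c$. Put $M:=\lceil R(c_0+1)q/\kappa\rceil$.

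A latch occupies $O(q)$ nodes, whereas the size of a block is of order $q^4$. For large $k$ we can therefore place the latches so that they are disjoint and avoid the nodes $0$, $1$ and $k-M-1,\ldots,k-1$. We declare the nodes $k-M,\ldots,k-1$ free, and we make all the remaining nodes vertex nodes. The node $j_0:=k-M-1$ also counts as a take-off node.

Let $\K_k$ be the compact set of those points of the resulting cell for which $\|y_k\|\le h$. For $z\in\K_k$ and a block $D$, put
$$
\omega_D:=\max_{j,j'\in D}\big(\|b_j-b_{j'}\|+\|b_j^*-b^*_{j'}\|\big).
$$

\begin{proposition}{\bf(properties of the sets $\K_k$).}\label{confine}
The following assertions hold for all large $k$.

{\rm(a)} At every $z\in\K_k$ all nodes are strict, and
\begin{equation}\label{small}
\max_j\|y_j\|\le cqh,\qquad\int_0^T\|\dot y\|^2dt\le cq^{-2}.
\end{equation}

{\rm(b)} There are $\hat z^k\in\K_k$ such that $\hat z^k\to z^*$ in $W^{1,2}$.

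{\rm(c)} For every $z\in\K_k$, every block $D$, and every $j\in D$ we have
\begin{equation}\label{dir}
b_j=\rho_jb_j^*+E_j\quad\mbox{with}\quad0<\rho_j\le c,\qquad\|E_j\|\le c\,(\omega_D+q^{-1}).
\end{equation}
\end{proposition}
{\bf Proof.} (a) Proposition~\ref{latch} covers the latches except for their last nodes. A vertex node followed by another vertex node has $w_j=hb_j\in\inte C^*$. The last $M$ nodes are strict by \eqref{pos}. The node $j_0$ is strict because $\|y_k\|\le h\le h\kappa M$ for large $k$.

The first estimate in \eqref{small} follows from $\|y_j\|\le\|y_{j+1}\|+hR$, since every excursion from the vertex has $O(q)$ nodes. The velocity $\dot y_j=\zeta_j/h-b_j$ is bounded at the $O(q^3)$ nodes that are free or belong to some $\Sigma$. It is $O(q)$ at the $O(q^2)$ gates and take-off nodes, and it vanishes elsewhere. Hence $\int_0^T\|\dot y\|^2dt\le chq^4\le cq^{-2}$.

(b) Take the controls $(u_j^*,a_j^*)$, give each gate the type $[n]$, and put $y_k:=0$. Solve backward the equations
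$$
y_j=\Pi_{I_j}\big(y_{j+1}+hf(u_j^*+y_j,a_j^*)+u_{j+1}^*-u_j^*\big).
$$
For small $h$, each is a fixed point equation for a contraction. Since $f$ is bounded, we have $\|y_j\|\le cqh$. Hence the first constraint in \eqref{loc1} holds for large $k$, and $b_j\in\B$ with $\|b_j-b_j^*\|\le cqh$.

As $q^2h\to0$, the margin in \eqref{choice} gives \eqref{ineq} for every latch. By Proposition~\ref{latch} and the proof of (a), the resulting trajectory $\hat z^k$ satisfies \eqref{ddyn} and \eqref{small}. Piecewise linear interpolants converge in $W^{1,2}$, so $\hat z^k\to z^*$ and the second constraint in \eqref{loc1} holds for large $k$. So does \eqref{loc2}, because averaging $\dot u^*$ over the mesh intervals does not increase its variation, and the first average tends to $\dot u^*(0+)$.

(c) Apply \eqref{ineq} and the minimality of $p$ in \eqref{choice} to the $i$-latch of $D$. For $j\in D$ this gives
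$$
qg_i(b_j)\le p\beta_i(b_j)+cq\omega_D,\qquad p\beta_i(b_j^*)\le qg_i(b_j^*)+c+cq\omega_D.
$$
Eliminating $p/q$, we get
\begin{equation}\label{ratio}
\frac{g_i(b_j)}{\beta_i(b_j)}-\frac{g_i(b_j^*)}{\beta_i(b_j^*)}\le c\,(\omega_D+q^{-1})\;\mbox{ for every }\;i\in[n].
\end{equation}
We now use the Collatz--Wielandt argument from Perron--Frobenius theory. Let $\rho_j:=\min_l\beta_l(b_j)/\beta_l(b_j^*)$, and let $i$ attain this minimum. Then $E_j:=b_j-\rho_jb_j^*$ satisfies $\beta_i(E_j)=0$ and $\beta_l(E_j)\ge0$ for all $l$. The number
$$
g_i(E_j)=\sum_{l\ne i}\la\nu_i,\nu_l\ra\beta_l(E_j)
$$
equals $\beta_i(b_j)$ times the left-hand side of \eqref{ratio}. All the coefficients $\la\nu_i,\nu_l\ra$ are positive, so each $\beta_l(E_j)$ is at most $c(\omega_D+q^{-1})$. This proves \eqref{dir}. $\h$

\medskip
The restriction $\|y_k\|\le h$ is not a constraint of $(P_k)$. The last $M$ free nodes make it inactive at a minimizer.

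\begin{proposition}{\bf(minimizers over $\K_k$ are local minimizers).}\label{end}
Let $z^k$ minimize $J_k$ over $\K_k$, and suppose that $z^k\to z^*$ in $W^{1,2}$. Then $z^k$ is a local minimizer of $(P_k)$ for all large $k$.
\end{proposition}
{\bf Proof.} Write $z=z^k$. By Propositions~\ref{cells}(a) and~\ref{confine}(a), it suffices to show that $y_k=0$.

Define $z'$ by keeping the controls and the states with $j\le j_0$, putting $y_k':=0$, and solving $y_j'=y'_{j+1}+hb_j'$ for $j_0<j<k$. For these $j$, the differences $\delta_j:=y_j-y_j'$ satisfy $\|\delta_j-\delta_{j+1}\|\le ch\|\delta_j\|$. Since $Mh\to0$, it follows that
$$
\|\delta_j-y_k\|\le cMh\|y_k\|\;\mbox{ and }\;\|\dot\delta_j\|\le c\|y_k\|\;\mbox{ for }\;j_0<j<k,\qquad\dot\delta_{j_0}=\delta_{j_0+1}/h.
$$
As $\|y_k\|\le h$, we get $\|z-z'\|_{W^{1,2}}\le c\sqrt h$. Thus $z'$ satisfies \eqref{loc1} for large $k$, and consequently $z'\in\K_k$.

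We have $\max_j\|\delta_j\|+h\sum_j\|\dot\delta_j\|\le c\|y_k\|$. By (H3), the terms of $J_k$ containing $\varphi$ and $\ell$ change by at most $c\|y_k\|$. The same bound holds for the integral term in \eqref{dcost} over $[t_{j_0+1},T]$, where $\dot x$, $\dot x'$ and $\dot{\ox}$ are bounded. The last three terms of \eqref{dcost} do not change.

On the take-off step we have $\dot x'_{j_0}=\dot u_{j_0}+\sum_{j_0<j<k}b_j'$. Convexity of the squared norm and \eqref{kappa} give
$$
\int_{t_{j_0}}^{t_{j_0+1}}\big(\|\dot x-\dot{\ox}\|^2-\|\dot x'-\dot{\ox}\|^2\big)dt\ge2\Big\la\delta_{j_0+1},\sum_{j_0<j<k}b_j'\Big\ra-c\|y_k\|\ge\big(2M(\kappa-cMh)-c\big)\|y_k\|.
$$
Therefore $0\ge J_k[z]-J_k[z']\ge(\kappa M-c)\|y_k\|$ for large $k$. Since $M\to\infty$, this forces $y_k=0$. $\h$

\section{Approximation of Feasible Solutions by Discrete Local Minimizers}

By \eqref{dir}, the latches fix the direction of $f+\dot u$ but not its length. In case (U) the length is fixed by the constraint $\|u\|=r$.

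\begin{theorem}{\bf(density for controls in the moving set).}\label{ThU}
In case {\rm(U)}, assume {\rm(H1)--(H3)} and \eqref{wide}. Let $z^*=(x^*,u^*)$ be any admissible arc such that $\la f(u^*(t)),u^*(t)\ra\ne0$ on $[0,T]$. Then for all large $k$, problem $(P_k)$ has a local minimizer $z^k$ with
$$
\|z^k-z^*\|_{W^{1,2}}\le c\,k^{-1/6}.
$$
\end{theorem}
{\bf Proof.} The continuous function $J_k$ attains its minimum on the nonempty compact set $\K_k$. By Proposition~\ref{end}, it suffices to prove the estimate for every $z\in\K_k$.

A block lasts at most $cq^{-2}$ units of time. By \eqref{small} and the boundedness of $\dot u$, the number $\omega_D$ is at most $cq^{-2}$ plus the variations over $D$ of the difference quotients of $u$ and $u^*$. Hence \eqref{loc2} gives $\sum_D\omega_D\le c$, and so $\sum_D\omega_D^2\le c$. It follows from \eqref{dir} that
\begin{equation}\label{Esum}
h\sum_{j<k}\|E_j\|^2\le cq^{-2}\sum_D\big(\omega_D^2+q^{-2}\big)\le cq^{-2}.
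\end{equation}

Put $\Delta_j:=u_j-u_j^*$ and $\gamma_j:=\la f(u_j^*),u_j^*\ra$. The numbers $|\gamma_j|$ are bounded away from zero. The norm constraint gives $\la\dot u_j,u_j\ra=-h\|\dot u_j\|^2/2$, and the same holds for $u^*$. Consequently,
$$
\big|\la b_j,u_j^*\ra-\gamma_j\big|\le c\big(\|\Delta_j\|+qh\big),\qquad\big|\la b_j^*,u_j^*\ra-\gamma_j\big|\le ch.
$$
Taking the inner product of \eqref{dir} with $u_j^*$, we find that $|\rho_j-1|\le c(\|\Delta_j\|+\|E_j\|+qh)$. Since $\dot\Delta_j=b_j-b_j^*-f(x_j)+f(u_j^*)$, we arrive at
$$
\|\dot\Delta_j\|\le c\big(\|\Delta_j\|+\|E_j\|+qh\big),\qquad\Delta_0=0.
$$
The discrete Gronwall lemma and \eqref{Esum} give $\|\Delta\|_{W^{1,2}}\le c/q$. (If the norm constraint at the node $k$ is imposed only up to a tolerance, the last step adds at most $ch$ to the squared norm.)

Finally, the interpolant of $u^*$ is within $c\sqrt h$ of $u^*$ in $W^{1,2}$, because $\dot u^*$ has bounded variation. Together with \eqref{small} and $x^*=u^*$, this gives $\|z-z^*\|_{W^{1,2}}\le c/q$. $\h$

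\medskip
This proof uses the bound \eqref{loc2} on the variation of $\dot u$. In case (A) all the terms of $(P_k)$ that involve this variation disappear, and yet density persists.

\begin{theorem}{\bf(density for controls in the perturbation).}\label{ThA}
In case {\rm(A)}, assume {\rm(H1)--(H4)} and \eqref{wide}. Suppose that the mapping $a\mapsto f(x_0,a)/\|f(x_0,a)\|$ is one-to-one on $\{a\,|\,(x_0,x_0,a)\in\T\}$. Then for every admissible arc $z^*$ there are local minimizers $z^k$ of $(P_k)$, defined for all large $k$, such that $z^k\to z^*$ in the norm of $W^{1,2}$.
\end{theorem}
{\bf Proof.} Let $z^k$ minimize $J_k$ over $\K_k$. By \eqref{loc1}, the derivatives $\dot a^k$ are bounded in $L^2$. Hence $a^k$ and $a^*$ oscillate by at most $c/q$ on each block, and so $\omega_D\le c/q$.

By \eqref{small} and \eqref{dir}, the unit vectors along $f(x_0,a_j^k)$ and $f(x_0,a_j^*)$ differ by at most $c/q$ for all $j<k$. A continuous one-to-one mapping on a compact set has a uniformly continuous inverse. Thus $z^k\to z^*$ uniformly, and hence also weakly in $W^{1,2}$.

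The last three terms of \eqref{dcost} vanish on $\K_k$. Proposition~\ref{confine}(b) and (F2) give
$$
\limsup_{k\to\infty}\Big(J_k^0[z^k]+\|\dot z^k-\dot{\oz}\|_{L^2}^2\Big)\le\lim_{k\to\infty}J_k[\hat z^k]=J[z^*]+\|\dot z^*-\dot{\oz}\|^2_{L^2}.
$$
Since $\liminf J_k^0[z^k]\ge J[z^*]$, we obtain $\limsup\|\dot z^k-\dot{\oz}\|_{L^2}\le\|\dot z^*-\dot{\oz}\|_{L^2}$. The weak convergence is therefore strong, and Proposition~\ref{end} applies. $\h$

\section{An Angle Criterion for Convex Problems}

We now drop \eqref{wide}. Let $C$ be any cone as in (H1), and let $O$ be any nonempty open subset of $\inte(C\cap C^*)$. We first show that a single obtuse dihedral angle allows the backward recursion \eqref{back} to reach a fold.

\begin{proposition}{\bf(an obtuse angle produces a fold).}\label{fold}
Suppose that $\la\nu_i,\nu_l\ra>0$ for some $i\ne l$. Then there are $b^\circ\in O$, index sets $I_1,\ldots,I_L$, and a coordinate $\lambda$ of $K_{I_L}$ such that the matrices $A_1:={\rm Id}$ and $A_{j+1}:=\Pi_{I_j}A_j+{\rm Id}$ have the following properties:

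{\rm(a)} $A_jb^\circ\in\inte K_{I_j}$ for $j<L$;

{\rm(b)} $\lambda(A_Lb^\circ)=0$, and the other coordinates of $K_{I_L}$ are positive at $A_Lb^\circ$;

{\rm(c)} the linear functional $\lambda A_L$ is nonzero.
\end{proposition}
{\bf Proof.} Choose $b\in O$ at which no coordinate of any $K_I$ vanishes. Let ${\cal R}$ be the smallest set with the following two properties. It contains $pb$ for all real $p>0$. It contains $\Pi_Iw+pb$ for all $p>0$ whenever $w\in{\cal R}\cap\inte K_I$.

\emph{Step~1. There are $w\in{\cal R}$ and $I$ such that one of the vectors $w,b$ lies in $\inte K_I$ and the other lies outside $K_I$.}

Suppose not, and let ${\cal I}:=\{I\,|\,b\in\inte K_I\}$. Then $[n]\in{\cal I}$, and
\begin{equation}\label{star}
I\in{\cal I}\;\Longrightarrow\;{\cal R}\subset K_I,\qquad\qquad{\cal R}\cap\inte K_I\ne\emptyset\;\Longrightarrow\;I\in{\cal I}.
\end{equation}
Fix $I\in{\cal I}$ with at least two elements. For $l\in I$, let $\hat e_l$ be the unit vector along $e_l-\Pi_Ie_l$. These vectors are distinct, $\la\cdot,\hat e_l\ra$ is a positive multiple of the $l$th coordinate of $K_I$, and $\Pi_{I\setminus\{l\}}=\Pi_I+\la\cdot,\hat e_l\ra\hat e_l$.

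Let $v$ satisfy $\la v,\hat e_l\ra>0$ for all $l\in I$, and let $i\in I$ minimize these numbers. We claim that
\begin{equation}\label{drop}
\Pi_Ib+\varepsilon v\in\inte K_{I\setminus\{i\}}\;\mbox{ for all small }\;\varepsilon>0.
\end{equation}
Indeed, the coordinates with $l\notin I$ tend to $s_l(\Pi_Ib)>0$. The $i$th coordinate is a positive multiple of $\la v,\hat e_i\ra$. The coordinates with $l\in I\setminus\{i\}$ are positive multiples of $\la v,\hat e_l\ra-\la v,\hat e_i\ra\la\hat e_i,\hat e_l\ra>0$.

Apply \eqref{drop} first to $v=b$, with a minimizing index $i$. By \eqref{star} we get $I\setminus\{i\}\in{\cal I}$. Moreover, with $v_\eta:=\Pi_{I\setminus\{i\}}b+\eta b$ we have $\Pi_Ib+\varepsilon v_\eta\in{\cal R}\subset K_I$ for small $\varepsilon>0$ and all $\eta>0$. Hence the numbers
$$
\la v_\eta,\hat e_l\ra=\la b,\hat e_i\ra\la\hat e_i,\hat e_l\ra+\eta\la b,\hat e_l\ra,\qquad l\in I,
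$$
are nonnegative for all $\eta>0$. They increase strictly with $\eta$, so they are positive. For small $\eta$ their unique maximum is at $l=i$, and so their minimum is attained at some $i'\ne i$. Applying \eqref{drop} to $v_\eta$ gives $I\setminus\{i'\}\in{\cal I}$.

The sets $I\setminus\{i\}$ and $I\setminus\{i'\}$ cover $I$. Descending from $[n]$, we conclude that every singleton belongs to ${\cal I}$. For any $i\ne l$ we then have $\Pi_{\{l\}}b\in{\rm cl}\,{\cal R}\subset K_{\{i\}}$. The $l$th coordinate of $K_{\{i\}}$ at this point is $-\la\nu_i,\nu_l\ra s_i(\Pi_{\{l\}}b)$, where $s_i(\Pi_{\{l\}}b)>0$. Thus $\la\nu_i,\nu_l\ra\le0$ for all $i\ne l$, contrary to the assumption.

\emph{Step~2. General position.} Take $w$ and $I$ from Step~1. By the definition of ${\cal R}$, we have
$$
w=A(p)b,\qquad A(p)=p_0\,{\rm Id}+p_1Q_1+\ldots+p_NQ_1\cdots Q_N,
$$
where all $p_j>0$ and the $Q_j$ are the projections used to generate $w$. All the requirements imposed on $(p,b)$ so far are open.

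For a coordinate $\lambda$ of $K_I$, the vectors $p$ with $\lambda A(p)\in\R\lambda$ form a linear subspace. If it is the whole space, then $\lambda Q_1\cdots Q_j=c_j\lambda$ for all $j$. Since the $Q_j$ are projections, induction gives $c_j\in\{0,1\}$, and so $\lambda A(p)$ is a positive multiple of $\lambda$. We can therefore perturb $p$ so that $A:=A(p)$ satisfies
\begin{equation}\label{gen}
\lambda(A+t\,{\rm Id})\ne0\;\mbox{ for all }\;t>0\;\mbox{ and all coordinates }\;\lambda\;\mbox{ of }\;K_I.
\end{equation}
Next consider the quadratic forms $v\mapsto\lambda(Av)\lambda'(v)-\lambda'(Av)\lambda(v)$, where $\lambda\ne\lambda'$ are coordinates of $K_I$. Perturb $b$ so that each of these forms is either nonzero at $b$ or identically zero.

By Step~1, the ray $w+tb$ meets the boundary of $K_I$ at some $t>0$. Let the coordinate $\lambda$ vanish there. If another coordinate $\lambda'$ also vanished, the corresponding form would vanish at $b$, and hence identically. Then $\lambda A$ would vanish on $\ker\lambda$, so it would be a multiple of $\lambda$. As $\lambda(b)\ne0$, the multiple would be $-t$, which contradicts \eqref{gen}. Thus exactly one coordinate vanishes.

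Absorb $t$ into $p_0$. Since $\lambda A(p)\ne0$, we can replace $p$ by a nearby rational vector, and $b$ by a nearby $b^\circ\in O$ with $\lambda(A(p)b^\circ)=0$. After rescaling, all the $p_j$ are positive integers. Finally, write each addition of $p_jb^\circ$ as $p_j$ additions of $b^\circ$ separated by the identity $\Pi_\emptyset$. The intermediate points lie in $\inte C=\inte K_\emptyset$, and we obtain (a)--(c). $\h$

\medskip
Call a problem in case (A) \emph{convex over $O$} if (H1)--(H4) hold, the functions $\varphi$ and $\ell(t,\cdot,\cdot)$ are convex, $f=f(a)$ is affine, and $\B\subset O$.

\begin{theorem}{\bf(angle criterion).}\label{ThC}
The following are equivalent.

{\rm(i)} The cone $C$ has no obtuse dihedral angle, i.e., $\la x_i^*,x_l^*\ra\le0$ for all $i\ne l$.

{\rm(ii)} For every problem that is convex over $O$, every strong $W^{1,2}$-cluster point of local minimizers of $(P_k)$ as $k\to\infty$ equals $\oz$.

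If {\rm(i)} fails, there is a linear-quadratic problem, convex over $O$, for which local minimizers of $(P_k)$ converge strongly to a nonoptimal arc.
\end{theorem}
{\bf Proof.} Assume (i). For $w\in C$ write $w-\Pi_Iw=\sum_{i\in I}\gamma_i\nu_i$. Applying (F1) to the Gram matrix of $\{\nu_i\}_{i\in I}$ gives $\gamma_i\ge0$. For $l\notin I$ we then have $s_l(\Pi_Iw)=s_l(w)-\sum_{i\in I}\gamma_i\la\nu_i,\nu_l\ra\ge0$. Hence
\begin{equation}\label{sub}
C\subset K_I\;\mbox{ for every }\;I.
\end{equation}

Let local minimizers $z=z^k$ converge strongly to $z^*$ along a subsequence. By \eqref{diss}, we have $x^*\equiv x_0$. Thus $z^*$ is feasible to $(P)$, and $\int_0^T\|\dot y\|^2dt\to0$. Also by \eqref{diss}, $\|\dot y_j\|\ge\kappa$ on the set $S:=\{j<k\,|\,y_j\ne0\}$, so $h|S|\to0$. In particular, the first index $j_1\ge1$ with $y_{j_1}=0$ satisfies $t_{j_1}\to0$.

We build a competitor $z'$ with the same types $I_j:=\{i\,|\,s_i(y_j)=0\}$. Put
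$$
a_j':=a_j\;\mbox{ for }\;j\le j_1,\qquad a_j':=\oa(t_j)+a_{j_1}-\oa(t_{j_1})\;\mbox{ for }\;j>j_1.
$$
The strong convergence of $z^k$ implies that $a'\to\oa$ in $W^{1,2}$. Hence $b'_j:=f(a_j')\in\B$ for large $k$. Define $y_k':=0$ and $y_j':=\Pi_{I_j}(y'_{j+1}+hb_j')$. By \eqref{sub} and $\B\subset C$, this trajectory satisfies \eqref{ddyn}. Moreover, $y_j'=y_j$ for $j\le j_1$.

Since $\B$ is a compact subset of $\inte C$, there is $\Lambda>0$ such that $\Lambda b-b'\in C$ for all $b,b'\in\B$. Backward induction with \eqref{sub} gives
$$
\Lambda y_j-y_j'\in C,\qquad\Lambda\zeta_j-\zeta_j'\in C^*.
$$
As $\zeta'_j\in C^*$, we get $\|\zeta_j'\|\le c\|\zeta_j\|$, and so $\|\dot y_j'\|\le c(1+\|\dot y_j\|)$. Furthermore, $\dot y'_j=0$ unless $j$ or $j+1$ belongs to $S$. Therefore
$$
\int_0^T\|\dot y'\|^2dt\le c\Big(h|S|+\int_0^T\|\dot y\|^2dt\Big)\to0.
$$
Thus $z'\to\oz$ in $W^{1,2}$, and $z'$ is feasible to $(P_k)$ for large $k$.

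The cell of the types $I_j$ is convex, and so is $J_k$. Local minimality of $z$ therefore gives $J_k[z]\le J_k[z']$. The last three terms of \eqref{dcost} coincide for $z$ and $z'$. Passing to the limit by (F2), and using \eqref{loc1} and the minimality of $\oz$, we obtain
$$
J[z^*]+\int_0^T\|\dot z^*-\dot{\oz}\|^2dt\le J[\oz]\le J[z^*].
$$
Hence $z^*=\oz$, which is (ii).

Now suppose that (i) fails, and take the objects from Proposition~\ref{fold}. Rescale $\lambda$ by a positive factor so that $\lambda A_L=\la\xi,\cdot\ra$ with $\|\xi\|=1$. Then $\la\xi,b^\circ\ra=0$. Consider the data
$$
d=n,\qquad f(a):=a,\qquad\varphi:=0,\qquad\ell:=\|\dot a+\delta\xi\|^2,\qquad\ox:\equiv x_0,\qquad\oa(t):=b^\circ-\delta t\xi.
$$
Here $\epsilon,\delta>0$ are small, with $\delta T<\epsilon/2$ and $\delta^2T<\epsilon/2$. Then $\B$ lies in a fixed closed ball around $b^\circ$ contained in $O$, and we choose $R$ and $\kappa$ for that ball. The problem is convex over $O$, and $\oz$ is optimal because $J[\oz]=0$.

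Use the following pattern. The node $k-1-j$ has type $I_j$ for $1\le j<L$. The node $j_*:=k-1-L$ is the gate between $I_L$ and the type adjacent to it along the facet $\lambda=0$. The $M:=\lceil RL/\kappa\rceil$ nodes before $j_*$ are free. All the other nodes, including $k-1$, are vertex nodes.

On the cell of this pattern we have
$$
\big\|h^{-1}w_{k-1-j}-A_jb^\circ\big\|\le L\max_{j'<k}\|a_{j'}-b^\circ\|\le L\epsilon,\qquad1\le j\le L.
$$
For small $\epsilon$ these $L$ nodes are strict by Proposition~\ref{fold}(a),(b). The free nodes are strict because $\B\subset\inte C$. The vertex nodes before them are strict because $\|y_{j_*}\|\le hRL\le h\kappa M$.

By \eqref{loc1}, the controls at the last $L+1$ nodes are within $c\sqrt h$ of $a_k$. Hence Proposition~\ref{cells}(b) gives
\begin{equation}\label{false}
0\le h^{-1}\lambda(w_{j_*})\le\la\xi,a_k\ra+c\sqrt h.
\end{equation}
On the cell the cost is
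$$
J_k[z]=2\delta^2T+4\delta\la\xi,a_k\ra+\int_0^T\big(2\|\dot a\|^2+\|\dot x\|^2\big)dt.
$$
For large $k$, the constant control $b^\circ$ with $y_k=0$ generates a point of the cell whose cost is $2\delta^2T+O(h)$.

Let $z^k$ minimize $J_k$ over the cell. It has $y_k=0$, since otherwise replacing $y_k$ by $0$ preserves the constraints and lowers the cost. So the node $k-1$ is strict as well, and $z^k$ is a local minimizer of $(P_k)$ by Proposition~\ref{cells}(a). Comparing the costs and using \eqref{false}, we get $\int_0^T\|\dot z^k\|^2dt\le c\sqrt h$. Thus $z^k$ converges strongly to the constant arc $(x_0,x_0,b^\circ)$, whose cost is $\delta^2T>0=J[\oz]$. $\h$

\section{Examples}

\begin{example}{\bf(a linear-quadratic problem over two dual cones).}\label{Ex1}\rm\
In case (A) the norm constraint plays no role, so we may translate $x_0$ to the origin. Let
$$
n=2,\quad d=T=1,\quad f(a)=(a,3),\quad\varphi=0,\quad\ell=a^2,\quad\oz\equiv0,\quad\epsilon=2.
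$$
Then
$$
J_k[z]=h\sum_{j<k}a_j^2+\int_0^1\big(\dot a^2+\|\dot x\|^2\big)dt+\|\dot x_0\|^2
$$
is a strictly convex quadratic function, and $0$ is the unique global minimizer of $(P_k)$. The feasible set is a finite union of closed convex cells. Hence the local minimizers are strict and finite in number.

Consider the mutually dual cones
$$
C_1:=\big\{(v_1,v_2)\,\big|\,v_2\ge|v_1|/2\big\},\qquad C_2:=\big\{(v_1,v_2)\,\big|\,v_2\ge2|v_1|\big\}.
$$
The set $\B=[-1,1]\times\{3\}$ is interior to both. The two cones therefore define the same continuous-time problem in $\T$, with $x\equiv0$.

For $C=C_2$, Theorem~\ref{ThC} shows that $0$ is the only strong limit of local minimizers. For $C=C_1$, the set of such limits is exactly
$$
\Big\{(x,a)\;\Big|\;x\equiv0,\ a(0)=0,\ \int_0^1\dot a^2dt\le1\Big\}.
$$
Indeed, Theorem~\ref{ThA} gives the open ball, and the set of limits is closed. The opposite inclusion follows from \eqref{loc1} and \eqref{diss}.

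The mechanism can be checked by hand. Take $C=C_1$, the normal $\nu_1=(1,2)/\sqrt5$, and a $1$-latch with $p=3$ and $q=5$. For $a\equiv0$, the values of $x_j/h$ from the gate onward are $(0,0)$, $(-6,9)$, $(-6,6)$, $(-6,3)$, followed by five equal steps along the boundary to the origin. For a constant control $a$, inequality \eqref{ineq} reads $3(3-2a)\le3(3+2a)$. So this latch imposes the false constraint $a\ge0$.
\end{example}

\begin{example}{\bf(a play-and-stop problem on the circle).}\rm\
In case (U), take
$$
C=C_1,\quad r=\epsilon=\tm=1,\quad\ox\equiv\ou\equiv x_0=(0,1),\quad f\equiv(0,10),\quad\varphi=0,\quad\ell=\|\dot u\|^2.
$$
Assumption (H2) holds because $10>4\sqrt5$, and $\la f,u\ra\ge5$ on $\T$. The constant arc $\oz$ is the unique global minimizer of every $(P_k)$. Nevertheless, by Theorem~\ref{ThU}, every admissible motion of the vertex along the circle lies within $O(k^{-1/6})$ of a local minimizer of $(P_k)$.
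\end{example}

\section{Concluding Remarks}

Global minimality cannot be weakened to local minimality in \cite[Theorem~5.2]{cm}. In the settings of Theorems~\ref{ThU} and~\ref{ThA}, every condition that is necessary for local minimality in $(P_k)$, of any order, holds along a sequence converging strongly to each of the arcs considered there. Such conditions therefore cannot by themselves certify near-optimality for $(P)$. In case (U) they must retain the contributions of the variation terms in \eqref{dcost} and \eqref{loc2}, which \cite[Section~7]{cm} discards for global minimizers. Our results do not affect continuous-time necessary conditions that are derived along global minimizers.

The effect comes from evaluating the normal cone at the left node in \eqref{ddyn}. Under (H1) and (H2), Moreau's catching-up scheme takes $y_{j+1}$ to be the projection of $y_j-hb_j$ onto $C$. It gives $y_j\equiv0$, so it admits no latches.

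We do not claim that the exponent $1/6$ is optimal, and we have not treated both controls acting at once. For $n\ge3$ it remains open which cones with an obtuse dihedral angle, beyond those in \eqref{wide}, produce a dense set of limits.

\begin{thebibliography}{99}
\bibitem{bp} A. Berman and R. J. Plemmons, {\em Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.
\bibitem{bc} M. Brokate and C. Christof, Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740.
\bibitem{ccmn} T. H. Cao, G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization and discrete approximation of sweeping processes with controlled moving sets and perturbations, arXiv:2002.05416.
\bibitem{cm} T. H. Cao and B. S. Mordukhovich, Optimal control of a perturbed sweeping process via discrete approximations, arXiv:1511.08922.
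\bibitem{cmnp} T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.
\bibitem{chhm} G. Colombo, R. Henrion, N. D. Hoang and B. S. Mordukhovich, Optimal control of the sweeping process over polyhedral controlled sets, {\em J. Differential Equations} {\bf 260} (2016), 3397--3447.
\bibitem{cps} R. W. Cottle, J.-S. Pang and R. E. Stone, {\em The Linear Complementarity Problem}, Academic Press, Boston, 1992.
\bibitem{hgl} A. B. Hempel, P. Goulart and J. Lygeros, Strong stationarity conditions for optimal control of hybrid systems, arXiv:1507.02878.
\bibitem{io} A. D. Ioffe, On lower semicontinuity of integral functionals. I, {\em SIAM J. Control Optim.} {\bf 15} (1977), 521--538.
\bibitem{m95} B. S. Mordukhovich, Discrete approximations and refined Euler--Lagrange conditions for nonconvex differential inclusions, {\em SIAM J. Control Optim.} {\bf 33} (1995), 882--915.
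\bibitem{mor} J.-J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, {\em J. Differential Equations} {\bf 26} (1977), 347--374.
\bibitem{nad} A. Nurkanovi\'c, S. Albrecht and M. Diehl, Limits of MPCC formulations in direct optimal control with nonsmooth differential equations, {\em Proc. European Control Conference} (2020), 2015--2020.
\bibitem{pnd} A. Pozharskiy, A. Nurkanovi\'c and M. Diehl, Finite elements with switch detection for numerical optimal control of projected dynamical systems, arXiv:2404.05367.
\bibitem{sa} D. E. Stewart and M. Anitescu, Optimal control of systems with discontinuous differential equations, {\em Numer. Math.} {\bf 114} (2010), 653--695.
\end{thebibliography}
\end{document}
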